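# The Feature Simplex Determines the Bayes Error on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Ji et al. (2025) proposed to read the hardness of a node classification dataset from the simplex spanned by its class centroids. They left open whether any invariant of this simplex bounds the error of all graph neural networks (GNNs). We show that the simplex in fact determines the Bayes error. Suppose that the features consist of independent, individually weak coordinates and that their standardized simplex is not almost degenerate. Then the Bayes error agrees with that of Gaussian features on the same simplex, up to a small relative error and a small rescaling. This holds on every graph, for every joint law of the labels, with constants independent of the number of nodes and features. For arbitrary features, we prove a corresponding invariance under quasi-isometries of the Fisher metric and find its optimal modulus, which is logarithmic. We also give an explicit error lower bound for almost degenerate simplexes. Finally, we classify the limiting Bayes errors of small simplexes: they are exactly the functions that are monotone under affine contraction.

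## 1 Introduction

GNNs classify a node by combining its features with those of other nodes. On some benchmarks, better architectures have brought large gains. On others, accuracy has remained low. To know whether a better architecture could help, one needs the *Bayes error*, the smallest error of any classifier that sees the graph, the training labels and all features.

The Bayes error has mostly been studied for particular random graphs, above all the contextual stochastic block model (Deshpande et al., 2018; Baranwal et al., 2023; Baranwal, 2026). Ji et al. (2025) suggested a graph-independent approach. They form the *feature centroid simplex*, compare it with regular and degenerate shapes by a quasi-isometry, and observe that difficult datasets have thin simplexes. Their theorems concern one linear aggregation layer. In their Appendix G, they ask for numerical invariants of the shape that bound the error of every GNN from below.

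In this paper, we determine what the simplex says about the Bayes error when the graph is arbitrary. The difficulty is that an optimal classifier may use arbitrarily many nodes and can be extremely sensitive to the feature distribution. If one feature model is approximately simulated from another, the simulation errors accumulate over the nodes. Exact simulation loses a constant factor in the size of the simplex. Channel universality theorems control mutual information up to an error that grows with the number of observations (Korada & Montanari, 2011; Krzakala et al., 2016). The less noisy order (Körner & Marton, 1977) has no such accumulation, but it compares errors only up to a factor of two. This says little about a dataset whose error exceeds one half.

Our main idea is to measure information by the $\ell_r$ norm of the posterior, for large $r$. We show that revealing a weak coordinate increases this norm by a positive combination of squared distances in the simplex, up to a small *relative* error. A slight enlargement of the simplex absorbs these errors at every node, so nothing accumulates.

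*In summary*, our contributions are as follows.

- We prove that the centroid simplex determines the Bayes error on every graph, for features with independent weak coordinates (Theorem 1 and Corollary 1). The comparison is multiplicative, so it also covers exponentially small errors and recovery of all labels.
- For arbitrary features, we prove invariance under quasi-isometry, with the optimal modulus (Theorem 2).
- We give a numerical invariant that bounds the error of every GNN from below, in terms of a problem without features (Theorem 3).
- We show that monotonicity under affine contraction is the only graph-independent constraint on the Bayes errors of small simplexes (Theorem 4).

Appendix A lists the notation, and Appendix B contains the proofs. Related works and limitations are discussed in Appendices C and D.

## 2 The feature simplex and its metrics

In this section, we fix the probabilistic model and introduce two metrics on the simplex, one flat and one curved.

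### 2.1 The probabilistic model and the Bayes error

Let $C$ be a set of $q\ge2$ classes. Let $\Delta_C$ be the probability simplex, with vertices $\mathbf 1_c$. A *feature model* is a family $\gamma=(\gamma_c)_{c\in C}$ of probability densities with respect to a common measure. For $u\in\mathbb R^C$, write $\gamma_u=\sum_cu_c\gamma_c$.

**Definition 1.** *A* task *on a finite node set $V$ is a finitely supported random triple $(S,y,U)$. Here $S$ is the observed structure, $y\in C^V$ is the labeling, and $U$ is the target. Given the triple, the features $x^i\sim\gamma_{y_i}$, $i\in V$, are independent. The* Bayes error *is*

$$R(\gamma)=1-\mathbb E\max_a\mathbb P(U=a\mid S,x).$$

*In a* node task*, $U=y_v$ for a test node $v$ specified by $S$.*

The variable $S$ contains the graph, the training labels and any positional encodings. Its joint law with $y$ is arbitrary, so the graph may be sparse or dense, homophilic or heterophilic. A random $v$ gives the average test error, and $U=y$ gives exact recovery. Every GNN has error at least $R(\gamma)$. Conditioning on $S$ and restricting $V$ to a ball around $v$ gives the optimal error for a prescribed receptive field.

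### 2.2 The flat and the curved simplex

Put $\mathcal T=\{u\in\mathbb R^C:\sum_cu_c=0\}$ and $\mathcal T_2=\{u\in\mathcal T:\|u\|_1=2\}$. The elements of $\mathcal T_2$ are the differences of points on disjoint faces of $\Delta_C$.

**Definition 2.** *A feature model is* $\epsilon$-diffuse *if $\gamma_c=\kappa^1_c\otimes\cdots\otimes\kappa^m_c$ and $\kappa^j_c\le e^\epsilon\kappa^j_{c'}$ for all $j,c,c'$. With $\bar\kappa^j=\frac1q\sum_c\kappa^j_c$, define*

$$\|u\|_j^2=\int\frac{(\kappa_u^j)^2}{\bar\kappa^j},\qquad \|u\|_\Delta^2=\sum_{j=1}^m\|u\|_j^2,\qquad u\in\mathcal T.$$

*Its* centroid simplex *$\Delta$ is the Euclidean simplex, with vertices labeled by $C$, in which the points with barycentric coordinates $P,Q$ are at distance $\|P-Q\|_\Delta$.*

For bag-of-words features with independent Bernoulli coordinates and class centroids $e_c$, we have

$$\|u\|_\Delta^2=\sum_j\frac{(\sum_cu_ce_{c,j})^2}{\bar e_j(1-\bar e_j)},\qquad \bar e=\frac1q\sum_ce_c .$$

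Thus $\Delta$ is the simplex of Ji et al. (2025) after each coordinate is standardized. Diffuseness says that no single word is decisive. Since $m$ is unrestricted, $\Delta$ may be arbitrarily small or large.

The *diameter* and *width* of $\Delta$ are

$$D=\max_{u\in\mathcal T_2}\|u\|_\Delta,\qquad w=\min_{u\in\mathcal T_2}\|u\|_\Delta .$$

The simplex is *non-degenerate* if $w>0$. We write $\Delta'\preceq\Delta$ if $\|u\|_{\Delta'}\le\|u\|_\Delta$ on $\mathcal T$, that is, if the label-preserving affine map $\Delta\to\Delta'$ is a contraction. The *Gaussian model* $\mathcal N_\Delta$ has identity covariance and the vertices of $\Delta$ as its class means.

For general features, the metric varies from point to point.

**Definition 3.** *The* Fisher metric *of a feature model is*

$$g_Q(u)=\int\frac{\gamma_u^2}{\gamma_Q},\qquad u\in\mathcal T,\quad Q\text{ in the interior of }\Delta_C .$$

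*Two models are* $\eta$-quasi isometric *if $e^{-\eta}g'\le g\le e^\eta g'$ for all $Q,u$.*

We write $\gamma^{(\delta)}$ for *feature dropout*: each node keeps its feature with probability $e^{-\delta}$ and otherwise shows a blank. Its Fisher metric is $e^{-\delta}g$.

## 3 The geometry of the Bayes error

### 3.1 The centroid simplex determines the Bayes error

Our main result says that a slightly larger simplex is almost at least as good on every task.

**Theorem 1.** *Let $\gamma,\gamma'$ be $\epsilon$-diffuse with $0<\epsilon\le1/2$, and let $\delta\ge8\epsilon$. Suppose that their centroid simplexes satisfy*

$$\|u\|_\Delta-3\epsilon\sqrt q\,D\ \ge\ e^\delta\big(\|u\|_{\Delta'}+3\epsilon\sqrt q\,D'\big)\qquad\text{for all }u\in\mathcal T_2. \tag{1}$$

*Put $r=\delta/(4\epsilon)$. Then the following hold for every task.*

*(a) For every nonnegative vector-valued function $Z$ of $(S,y,U)$,*

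$$\mathbb E\big\|\mathbb E[Z\mid S,x']\big\|_r\le\mathbb E\big\|\mathbb E[Z\mid S,x]\big\|_r .$$

*(b) We have $1-R(\gamma')\le(1-R(\gamma))^{1-4\epsilon/\delta}$. In particular,*

$$R(\gamma')\ge\Big(1-\frac{4\epsilon}{\delta}\Big)R(\gamma).$$

**Corollary 1.** *Let $\gamma$ be $\epsilon$-diffuse, with $\epsilon,\delta$ as above. Suppose $\alpha=3\epsilon\sqrt q\,D/w<1$, and put $t=e^{-\delta}\frac{1-\alpha}{1+\alpha}$. For every task,*

$$\Big(1-\frac{4\epsilon}\delta\Big)R(\mathcal N_{\Delta/t})\ \le\ R(\gamma)\ \le\ \Big(1-\frac{4\epsilon}\delta\Big)^{-1}R(\mathcal N_{t\Delta}).$$

**Discussions** Take $\delta=\sqrt\epsilon$ and keep $\sqrt q\,D/w$ bounded. Then both the rescaling and the relative error are $O(\sqrt\epsilon)$. They do not depend on the graph, the label law, the number of nodes, the feature dimension or the size of $\Delta$. Regularity enters only through the condition number $D/w$.

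If $\Delta'$ is $\zeta$-quasi isometric to $\Delta$ in the additive sense of Ji et al. (2025), with $\zeta<w$, then $(1-\zeta/w)\Delta\preceq\Delta'\preceq(1+\zeta/w)\Delta$. Their notion therefore controls the Bayes error, in the sense of Corollary 1, when $\zeta$ is small compared with the width.

Part (a) covers other performance measures. Let $Z_a$ be the utility of action $a$, among $k$ actions. Then the optimal expected utility under $\gamma'$ is at most $k^{4\epsilon/\delta}$ times that under $\gamma$.

### 3.2 Arbitrary features

We now allow any feature distributions, including ones with dependent or decisive coordinates. The Fisher metric replaces the flat metric, and dropout replaces rescaling.

**Theorem 2.** *(a) Let $\gamma,\gamma'$ be $\eta$-quasi isometric, and let $\delta\ge\eta>0$. For every task whose target takes at most $d$ values,*

$$R(\gamma)\le\Big(1+\frac{K_d}{\log(e\delta/\eta)}\Big)R(\gamma'^{(\delta)}),$$

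*where $K_d$ depends only on $d$.*

*(b) There is an absolute constant $K'>0$ with the following property. For $q\ge3$, every fixed ratio $\delta/\eta\ge1$ and all sufficiently small $\delta$, there are $\eta$-quasi isometric models and a node task with $R(\gamma'^{(\delta)})>0$ and*

$$R(\gamma)\ge\Big(1+\frac{K'}{\log(e\delta/\eta)}\Big)R(\gamma'^{(\delta)}).$$

**Discussions** The hypothesis of (a) is symmetric. As $\eta\to0$, each model is therefore asymptotically at least as good as the other with vanishing dropout, uniformly over all graphs. By (b), convergence can be logarithmically slow, in contrast with the polynomial rate for diffuse features.

### 3.3 Degenerate model simplexes

A positive lower bound cannot depend on the features alone, because the graph may reveal the labels. We therefore compare with a problem on the same graph that has no features.

Partition $C$ into *faces*, which we think of as groups of nearby vertices. The partition with one face is allowed. For a face $F$, let $\gamma_+=\max_{c\in F}\gamma_c$ and $\gamma_-=\min_{c\in F}\gamma_c$, and define

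$$\omega(F)=\int\frac{(\gamma_+-\gamma_-)^2}{\gamma_++\gamma_-},\qquad\omega=\max_F\omega(F).$$

Let $L(\rho)$ be the Bayes error of a classifier that sees $S$, the face containing each $y_i$, and each label $y_i$ independently with probability $\rho$. It sees no features.

**Theorem 3.** *For every feature model, every task, and $0<44\omega\le\rho\le1$,*

$$R(\gamma)\ge\Big(1-\frac{22\,\omega}{\rho}\Big)L(\rho).$$

**Discussions** The invariant $\omega$ is controlled by edge lengths. With $H^2(\gamma_c,\gamma_{c'})=\int(\sqrt{\gamma_c}-\sqrt{\gamma_{c'}})^2$, we have

$$\omega(F)\le2\sum_{\{c,c'\}\subset F}H^2(\gamma_c,\gamma_{c'}).$$

Since $H^2$ is subadditive over independent coordinates, this gives an explicit bound in terms of the centroids for any product Bernoulli model. For an $\epsilon$-diffuse model with $\epsilon\le1/2$, it gives

$$\omega(F)\le\sum_{\{c,c'\}\subset F}\|\mathbf 1_c-\mathbf 1_{c'}\|_\Delta^2 .$$

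Thus, once the faces are known, an edge of length $\ell$ is worth at most a label rate of order $\ell^2$, for any architecture and depth. A coupling argument gives only order $\ell$. The loss $\omega/\rho$ has the optimal order (Section 5).

### 3.4 All hardness profiles

We next show that the graph can exploit any direction in which one simplex is longer than another. Let $R_0(\gamma)$ be the Bayes error of one isolated node with a uniform label.

**Proposition 1.** *Let $\gamma^1,\dots,\gamma^J$ have Fisher metrics $g^1,\dots,g^J$. Let $A\subset\{1,\dots,J\}$ be such that $g^j\ge g^i$ fails whenever $i\in A$ and $j\notin A$. For every $\zeta>0$, there is a node task on a star with*

$$R(\gamma^i)\le\zeta\quad(i\in A),\qquad R(\gamma^j)\ge R_0(\gamma^j)-\zeta\quad(j\notin A).$$

Let $\mathcal K$ be the space of non-degenerate simplexes, identified with the positive definite forms on $\mathcal T$. Call $\mathcal R:\mathcal K\to[0,1-1/q]$ *monotone* if $\Delta'\preceq\Delta$ implies $\mathcal R(\Delta)\le\mathcal R(\Delta')$. On each ray $\{t\Delta:t>0\}$, all but countably many points are continuity points of such a function.

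Fix scales $s_n>0$. A sequence of node tasks, with Bayes errors $R_n$, has *profile* $\mathcal R$ if

$$R_n(\gamma_n)\to\mathcal R(\Delta)$$

whenever $\Delta$ is a continuity point of $\mathcal R$, the models $\gamma_n$ are $\epsilon_n$-diffuse with $\epsilon_n\to0$, and their simplexes satisfy $\Delta_n/s_n\to\Delta$.

**Theorem 4.** *(a) Every sequence of node tasks has a subsequence with a monotone profile.*

*(b) If $s_n\to0$, every monotone function is the profile of a sequence of node tasks.*

**Discussions** For small simplexes, this describes all possible hardness measures. The graph selects a monotone function, the features enter only through its argument, and there is no further constraint. For $q\ge3$ the order $\preceq$ is not total, so no single number ranks simplexes correctly on all graphs.

## 4 Phenomena in GNNs

**Gaussian models** Theoretical work often assumes Gaussian features, whereas many benchmarks have binary ones. Consider any sequence of tasks with a sharp threshold in the scale of the Gaussian means. It may concern beating chance, vanishing error or exact recovery. By Corollary 1, diffuse features have the same threshold whenever $\epsilon\sqrt q\,D/w\to0$.

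**Homophilic graphs** Let the labels follow a zero-field ferromagnetic Potts model on an arbitrary graph. Let each node other than $v$ be a training node independently with probability $\rho_0$. In the coupling of Edwards & Sokal (1988), the labels are independent and uniform across random clusters. Let $\chi\ge1$ be the expected size of the cluster of $v$, and use the single face $C$.

If the cluster of $v$ contains no revealed label, then $y_v$ is uniform given the clusters and all revealed labels. Hence $L(\rho)\ge(1-1/q)(1-(\rho_0+\rho)\chi)$. Theorem 3 with $\rho=\sqrt{22\omega/\chi}$ shows that every GNN has error at least

$$\Big(1-\frac1q\Big)\big(1-\rho_0\chi-10\sqrt{\omega\chi}\big).$$

This $\rho$ is admissible whenever $\omega>0$ and the bound is positive.

**Feature re-shuffling** Ji et al. (2025) found that exchanging features between two nearby classes hardly affects accuracy. Suppose that the faces are known, and model re-shuffling as resampling from one pooled distribution per face. The Bayes error after re-shuffling is then $L(0)$. Before re-shuffling, it lies between $(1-22\omega/\rho)L(\rho)$ and $L(0)$. Re-shuffling can therefore hurt only on graphs where a label rate of order $\omega$ would itself help.

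**Regular and degenerate shapes** Without a graph, the regular simplex is optimal among equiprobable Gaussian means of given norm (Mulgund, 2026). With a graph, this can fail completely. Compare an equilateral triangle of side $s$ with a triangle of sides $0.95s$, $0.95s$ and $0.01s$. Every edge of the second is shorter. However, its longest median exceeds $0.94s$, while the medians of the first equal $\sqrt3s/2$. By Theorem 4, for Gaussian features and small $s$, there is a graph on which the thin triangle is almost perfect and the regular one is almost at chance.

## 5 Extremal examples

**The additive term in (1) cannot be removed.** Let $q=3$ and $a=(-1,0,1)$. Give $\gamma$ one Bernoulli$(\frac12+3\theta a_c)$ coordinate, and give $\gamma'$ two Bernoulli$(\frac12+\theta a_c)$ coordinates. Then $\Delta=(3/\sqrt2)\Delta'$, and both have width zero. For $u=(1,-2,1)$, we have $\gamma_u=0$ but $\gamma'_u\neq0$. By Proposition 1, there is a graph on which $\gamma'$ is almost perfect and $\gamma$ gains almost nothing. Centroids alone thus cease to determine the Bayes error at degenerate shapes.

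**The loss in Theorem 1 is of order $\epsilon$ for fixed $\delta$.** Take one node with a uniform binary label. Let $\gamma'$ be Bernoulli$(\frac{1\pm\theta}2)$. Let $\gamma$ be Bernoulli$(\frac{1\pm3\theta}2)$ with probability $1/4$, and blank otherwise. Then $\epsilon\asymp\theta$ and $\Delta=\frac32\Delta'$, so (1) holds with $\delta=1/3$ for small $\theta$. Yet $R(\gamma')=\frac12(1-\theta)$ and $R(\gamma)=\frac12(1-\frac34\theta)$.

**The loss in Theorem 3 is of order $\omega/\rho$.** Let $n$ nodes share one uniform binary label and have Bernoulli$(\frac{1\pm\theta}2)$ features. With one face, $\omega=2\theta^2$ and $L(\rho)\ge\frac12(1-n\rho)$. For $n\theta^2\le1$, majority vote gives $R(\gamma)\le\frac12(1-c_1\theta\sqrt n)$ with an absolute $c_1\in(0,1]$. For $\theta^2\le\rho\le c_1\theta/2$, take $n=\lfloor(c_1\theta/2\rho)^2\rfloor$. Then $L(\rho)-R(\gamma)\ge c_1\theta\sqrt n/4$, which is at least a constant multiple of $\omega/\rho$.

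## 6 Conclusions

For diffuse features of non-degenerate shape, the centroid simplex determines the Bayes error on every graph, up to a small rescaling and relative error. For arbitrary features, its Fisher metric plays the same role. Short edges give explicit lower bounds for all GNNs. Across graphs, small simplexes are ordered by affine contraction, and regularity controls how stably they predict the error.

## References

S. Arimoto. Information measures and capacity of order α for discrete memoryless channels. In *Topics in Information Theory*, 1977.

A. Baranwal. The value of depth in message passing on sparse graphs: A Kesten–Stigum dichotomy. arXiv:2607.16676, 2026.

A. Baranwal, K. Fountoulakis, and A. Jagannath. Optimality of message-passing architectures for sparse graphs. *NeurIPS*, 2023.

J. Benaloh and J. Leichter. Generalized secret sharing and monotone functions. *CRYPTO*, 1988.

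S. Bernstein. Sur la meilleure approximation de |x| par des polynomes de degrés donnés. *Acta Math.*, 37, 1914.

D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 24, 1953.

I. Csiszár and J. Körner. Broadcast channels with confidential messages. *IEEE Trans. Inf. Theory*, 24, 1978.

P. Cuff. Distributed channel synthesis. *IEEE Trans. Inf. Theory*, 59, 2013.

Y. Deshpande, S. Sen, A. Montanari, and E. Mossel. Contextual stochastic block models. *NeurIPS*, 2018.

R. Edwards and A. Sokal. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Phys. Rev. D*, 38, 1988.

F. Ji, Y. Zhao, K. Zhao, H. Meng, J. Yang, and W. P. Tay. Rethinking graph neural networks from a geometric perspective of node features. *ICLR*, 2025.

S. B. Korada and A. Montanari. Applications of the Lindeberg principle in communications and statistical learning. *IEEE Trans. Inf. Theory*, 57, 2011.

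J. Körner and K. Marton. Comparison of two noisy channels. In *Topics in Information Theory*, 1977.

F. Krzakala, J. Xu, and L. Zdeborová. Mutual information in rank-one matrix estimation. arXiv:1603.08447, 2016.

D. Kunisky. Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing. arXiv:2403.07862, 2024.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113, 1999.

A. Makur and Y. Polyanskiy. Comparison of channels: Criteria for domination by a symmetric channel. *IEEE Trans. Inf. Theory*, 64, 2018.

A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 19, 2008.

E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: Invariance and optimality. *Ann. of Math.*, 171, 2010.

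A. Mulgund. Stochastic domination of Gaussian maxima: A resolution of the weak simplex conjecture. arXiv:2607.14087, 2026.

O. Ordentlich and Y. Polyanskiy. Strong data processing constant is achieved by binary inputs. *IEEE Trans. Inf. Theory*, 68, 2022.

Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, 2017.

T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

## A List of notations

| Object | Notation |
|---|---|
| Classes, their number, probability simplex | $C$, $q$, $\Delta_C$ |
| Structure, labels, target, features | $S$, $y$, $U$, $x$ |
| Feature model, its coordinates, dropout | $\gamma$, $\kappa^j$, $\gamma^{(\delta)}$ |
| Centroid simplex, diameter, width | $\Delta$, $D$, $w$ |
| Gaussian model, Fisher metric | $\mathcal N_\Delta$, $g$ |
| Bayes error with features, with extra labels | $R(\gamma)$, $L(\rho)$ |

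## B Theoretical discussions and proofs

We begin with two facts about the $\ell_r$ norm. We write $A=e^{\pm t}B$ to mean $e^{-t}B\le A\le e^tB$.

**Lemma 1.** *Let $r\ge2$, let $p$ have positive entries, and put*

$$z_a=p_a\zeta_a,\qquad\psi(t)=\|p+tz\|_r,\qquad W_{ab}(p)=\|p\|_r^{1-2r}(p_ap_b)^r .$$

*Then $\psi''(0)=\frac{r-1}2\sum_{a,b}W_{ab}(p)(\zeta_a-\zeta_b)^2$. Suppose that $1$ and all the numbers $1+t\zeta_a$ lie in an interval $[\lambda,e^\epsilon\lambda]$ with $\lambda>0$. Then*

$$\psi''(t)=e^{\pm(2r-1)\epsilon}\psi''(0),\qquad W_{ab}(p+tz)=e^{\pm2r\epsilon}W_{ab}(p).$$

*Proof.* Put $v=p+tz$. Differentiation, Lagrange's identity and $z_av_b-z_bv_a=z_ap_b-z_bp_a$ give

$$\psi''(t)=\frac{r-1}2\,\|v\|_r^{1-2r}\sum_{a,b}(v_av_b)^{r-2}(p_ap_b)^2(\zeta_a-\zeta_b)^2 .$$

The ratios $v_a/p_a$ and $\|v\|_r/\|p\|_r$ lie in $[\lambda,e^\epsilon\lambda]$, and $\lambda\le1\le e^\epsilon\lambda$. All claims follow. $\square$

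**Lemma 2.** *Let $p,p'$ be posteriors of $U$, with Bayes errors $R,R'$. If $\mathbb E\|p'\|_r\le\mathbb E\|p\|_r$, then $1-R'\le(1-R)^{1-1/r}$ and $R'\ge(1-1/r)R$.*

*Proof.* A probability vector satisfies $\|p\|_\infty\le\|p\|_r\le\|p\|_\infty^{1-1/r}$. Jensen's inequality gives the first claim. The second follows from $(1-R)^{1-1/r}\le1-(1-1/r)R$. $\square$

*Proof of Theorem 1.* Part (b) follows from (a) and Lemma 2, with $Z$ the indicator vector of $U$. To prove (a), condition on $S$ and discard the coordinates of $Z$ that vanish almost surely.

*Step 1: interpolation.* Generate both feature sets independently given the labels. Show each coordinate of each $\gamma$-feature with probability $s$, and each coordinate of each $\gamma'$-feature with probability $1-s$, all independently. Let $p$ be the conditional mean of $Z$ given what is shown. Its entries are positive. We prove that $\Psi(s)=\mathbb E\|p\|_r$ is nondecreasing.

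For coordinate $j$ of the $\gamma$-feature of node $i$, let $G_{ij}$ be the expected increase of the norm on revealing that coordinate, given all other shown coordinates. Define $G'_{ij}$ likewise for $\gamma'$. The expected norm is affine in each coordinate's probability of being shown. Hence

$$\Psi'(s)=\sum_i\mathbb E\Big[\sum_jG_{ij}-\sum_jG'_{ij}\Big]. \tag{2}$$

Define points of $\Delta_C$ and their differences by

$$Q_i^a(c)=\frac{\mathbb E[Z_a1\{y_i=c\}\mid\text{shown}]}{p_a},\qquad u_{iab}=Q_i^a-Q_i^b .$$

*Step 2: one coordinate.* Fix $i,j$ and write $\kappa=\kappa^j$. Let $\tilde p$, $\tilde Q^a$ and $\tilde u^j_{iab}$ be the same quantities with this coordinate hidden. Let $\tilde Q$ be the corresponding conditional law of $y_i$.

The hidden coordinate has conditional density $\kappa_{\tilde Q}$. Revealing it multiplies $\tilde p_a$ by $\lambda_a=\kappa_{\tilde Q^a}/\kappa_{\tilde Q}$, which has conditional mean one. The numbers $\lambda_a$ and $1$ lie between $\min_c\kappa_c/\kappa_{\tilde Q}$ and $\max_c\kappa_c/\kappa_{\tilde Q}$, whose ratio is at most $e^\epsilon$. The linear term in Taylor's formula has mean zero, so Lemma 1 gives

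$$G_{ij}=e^{\pm(2r-1)\epsilon}\,\frac{r-1}4\sum_{a,b}W_{ab}(\tilde p)\int\frac{(\kappa_{\tilde Q^a}-\kappa_{\tilde Q^b})^2}{\kappa_{\tilde Q}} .$$

We have $\kappa_{\tilde Q}=e^{\pm\epsilon}\bar\kappa$. Whether or not the coordinate is shown, Lemma 1 also gives $W_{ab}(\tilde p)=e^{\pm2r\epsilon}W_{ab}(p)$. Since $4r\epsilon=\delta$, we obtain, almost surely,

$$G_{ij}=e^{\pm\delta}\,\frac{r-1}4\sum_{a,b}W_{ab}(p)\,\|\tilde u^j_{iab}\|_j^2 . \tag{3}$$

*Step 3: summing over coordinates.* Fix $i,a,b$ and omit these subscripts. We claim that

$$\|\tilde u^j-u\|_1\le3\epsilon\|u\|_1. \tag{4}$$

If coordinate $j$ is not shown, the left side is zero. Otherwise, let $\ell_c$ be proportional to $1/\kappa_c$ at the shown value, normalized by $\langle\ell,Q^a\rangle=1$. Then $\ell_c\in[e^{-\epsilon},e^\epsilon]$. With entrywise products, Bayes' rule gives $\tilde Q^a=\ell Q^a$ and $(1-\langle\ell,u\rangle)\tilde Q^b=\ell Q^b$. As $u\in\mathcal T$,

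$$\tilde u^j-u=(\ell-1)u-\langle\ell-1,u\rangle\tilde Q^b .$$

This proves (4), because $2(e^\epsilon-1)\le3\epsilon$.

Let $D_j=\max_{c,c'}\|\mathbf 1_c-\mathbf 1_{c'}\|_j$, so that $\|v\|_j\le D_j\|v\|_1/2$ on $\mathcal T$. The squared diameter of $q$ Euclidean points is at most $2/q$ times the sum of their squared pairwise distances. Summing this over $j$ gives $\sum_jD_j^2\le(q-1)D^2$. By (4) and Minkowski's inequality,

$$\Big|\Big(\sum_j\|\tilde u^j\|_j^2\Big)^{1/2}-\|u\|_\Delta\Big|\le\tfrac32\epsilon\sqrt q\,D\,\|u\|_1 . \tag{5}$$

Formulas (3) and (5) also hold for $\gamma'$, with the same $p$ and $u_{iab}$. The bracket in (2) is therefore at least a nonnegative combination of the terms

$$e^{-\delta}\big(\|u\|_\Delta-\tfrac32\epsilon\sqrt qD\|u\|_1\big)^2-e^{\delta}\big(\|u\|_{\Delta'}+\tfrac32\epsilon\sqrt qD'\|u\|_1\big)^2,\qquad u=u_{iab}.$$

By (1) and homogeneity, the first parenthesis is nonnegative, and so is each term. Hence $\Psi(0)\le\Psi(1)$. $\square$

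*Proof of Corollary 1.* We first check that Theorem 1(b) applies when either model is Gaussian. Center its means $a_c$. Replace its $k$-th coordinate by $N$ independent Bernoulli$(\frac12+\frac{a_{c,k}}{2\sqrt N})$ coordinates. The resulting model has exactly the same simplex, and it is $\epsilon$-diffuse for large $N$.

By the central limit theorem, its likelihood ratios $\Lambda_c$ against fair coins converge jointly in law to those of the Gaussian model against the standard Gaussian. They are uniformly integrable, since $\mathbb E\Lambda_c^2\le e^{\|a_c\|^2}$. For a fixed task,

$$1-R=\sum_s\mathbb E\max_a\sum_{\mathbf y}\mathbb P(S=s,U=a,y=\mathbf y)\prod_i\Lambda^{(i)}_{\mathbf y_i},$$

with independent copies $\Lambda^{(i)}$. Thus the Bayes errors converge as $N\to\infty$.

For $u\in\mathcal T_2$, we have $3\epsilon\sqrt qD\le\alpha\|u\|_\Delta$, and $\alpha$ is invariant under scaling. Hence (1) holds for both pairs $(\Delta,t\Delta)$ and $(\Delta/t,\Delta)$. $\square$

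The next lemma is a form of the known tensorization of the less noisy order (Polyanskiy & Wu, 2017; Makur & Polyanskiy, 2018). We include the short proof.

**Lemma 3.** *Suppose $g\ge g'$. Let $\Phi(p)=\langle\beta,p\rangle^2/\langle\tau,p\rangle$, where $\beta$ is real and $\tau$ has positive entries. On every task, the posteriors of $U$ satisfy $\mathbb E\Phi(p)\ge\mathbb E\Phi(p')$.*

*Proof.* Replace the features one node at a time. At node $i$, condition on $S$ and the other features, and let $P^c_a$ be the conditional probability of $\{U=a,y_i=c\}$. Put $B_c=\langle\beta,P^c\rangle$ and $T_c=\langle\tau,P^c\rangle$, with sums $\bar B$ and $\bar T$. Since $\Phi$ is homogeneous of degree one, its mean after revealing $x^i$ is

$$\int\frac{\gamma_B^2}{\gamma_T}=\frac{\bar B^2}{\bar T}+\frac1{\bar T}\,g_{T/\bar T}\Big(B-\frac{\bar B}{\bar T}T\Big).$$

This is monotone in $g$. If some $T_c$ vanishes, then so does $B_c$, and $g\ge g'$ extends to that face by dominated convergence. $\square$

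*Proof of Theorem 2(a).* Constants denoted by $K$ depend only on $d$. For a posterior $p$ with Bayes error $R$, put

$$b(p)=\mathbb E(1-\|p\|_2^2)=\mathbb E\|p-\mathbf 1_U\|_2^2 .$$

Then $R\le b(p)\le2R$. By Lemma 3, $b$ does not increase when the Fisher metric increases. In particular, $R(\gamma)\le2R(\gamma'^{(\delta)})$. We may therefore assume $N=\lfloor\delta/(2\eta)\rfloor\ge2$.

*Step 1: choosing a dropout level.* Let $p_k$ be the posterior under $\gamma'^{(2k\eta)}$, for $0\le k\le N$, with nested dropouts. Put $b_*=b(p_N)\le2R(\gamma'^{(\delta)})$. The increments $b(p_{k+1})-b(p_k)=\mathbb E\|p_k-p_{k+1}\|_2^2$ sum to at most $b_*$. Fix $k<N$ whose increment is at most $b_*/N$.

Let $p$ be the posterior under $\gamma^{((2k+1)\eta)}$. The Fisher metric of this model lies between those at levels $k$ and $k+1$. In particular, $b(p)\le b_*$.

*Step 2: comparing moments.* For real $\xi$ with $\|\xi\|_2\le1$ and complex $\theta$ with $|\theta|\le1/2$, put

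$$\Phi_\theta(p)=\frac1{1+\theta\langle\xi,p\rangle},\qquad F(\theta)=\mathbb E\Phi_\theta(p)-\mathbb E\Phi_\theta(p_k).$$

The second derivative of $\Phi_\theta$ in the variable $\langle\xi,p\rangle$ has modulus at most $4$. For two nested posteriors, the means of $\Phi_\theta$ thus differ by at most twice their mean squared distance. Comparing both $p$ and $p_k$ with $\mathbf 1_U$ gives $|F|\le4b_*$ on the disc. For real $\theta$, Lemma 3 places $\mathbb E\Phi_\theta(p)$ between $\mathbb E\Phi_\theta(p_{k+1})$ and $\mathbb E\Phi_\theta(p_k)$. Hence $|F|\le2b_*/N$ on the real diameter.

We use the two-constants theorem (Ransford, 1995): an analytic function bounded by $M$, and by $M'\le M$ on a boundary set of harmonic measure $\varpi$ at a point, is at most $M'^{\varpi}M^{1-\varpi}$ in modulus there. In either half-disc, the diameter has harmonic measure at least $1-\frac4\pi\arctan\frac14>\frac12$ at points with $|\theta|\le1/8$. Thus $|F|\le4b_*/\sqrt N$ for $|\theta|\le1/8$.

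By Cauchy's estimate, the $j$-th moments of $\langle\xi,p\rangle$ and $\langle\xi,p_k\rangle$ differ by at most $8^j\cdot4b_*/\sqrt N$. Summing the exponential series gives, for all $\xi\in\mathbb R^d$,

$$\big|\mathbb Ee^{\mathrm i\langle\xi,p\rangle}-\mathbb Ee^{\mathrm i\langle\xi,p_k\rangle}\big|\le4b_*N^{-1/2}e^{8\|\xi\|_2}. \tag{6}$$

*Step 3: smoothing.* Fix a compactly supported Lipschitz function $h$ on $\mathbb R^d$ that equals the largest coordinate within distance $1$ of the probability simplex. Fix a probability density with finite first moment whose Fourier transform is supported in the unit ball. Let $h_M$ be the convolution of $h$ with this density at scale $1/M$. By Fourier inversion and (6),

$$|\mathbb Eh_M(p)-\mathbb Eh_M(p_k)|\le KM^de^{8M}b_*N^{-1/2}.$$

We have $|h_M-h|\le K/M$ everywhere. Around any point of the simplex with a coordinate at least $3/4$, the function $h$ is linear on a ball of radius $1/4$. Markov's inequality gives $\|\nabla(h_M-h)\|\le K/M$ at such points. Subtract from $h_M-h$ the linear function that agrees with it at the vertices. At any point $v$ of the simplex, the remainder is at most $K(1-\max_av_a)/M$ in absolute value.

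The linear function has the same mean under $p$ and $p_k$, and both Bayes errors are at most $b_*$. These errors therefore differ by at most

$$Kb_*\big(M^{-1}+M^de^{8M}N^{-1/2}\big).$$

For $M=(\log N)/32$, this is at most $Kb_*/\log N$. Since dropout cannot decrease the Bayes error, $R(\gamma)\le R(\gamma'^{(\delta)})+Kb_*/\log N$. This proves (a). $\square$

*Proof of Theorem 2(b).* By Bernstein (1914), polynomials of degree $2k$ cannot approximate $|\theta|$ on $[-1,1]$ uniformly to better than a constant times $1/k$. By duality, there are probability laws $\nu,\nu'$ on $[0,1/2]$ with equal even moments up to order $2k$ and

$$\int\theta\,d(\nu'-\nu)\ge c_0/k,$$

where $c_0\in(0,1]$ is absolute. Take $k=\lceil\log_2(4\delta/(c_0\eta))\rceil$ and $\beta=2k\delta/c_0$. For small $\delta$, we have $\beta\le1/2$.

Give class $3$ the sign $-1$, and every other class the sign $+1$. A $\gamma$-feature consists of a reliability $\theta$ and a sign that is correct with probability $(1+\theta)/2$. The reliability equals $1$ with probability $1-\beta$, and is otherwise drawn from $\nu$. Define $\gamma'$ using $\nu'$. Direct calculation gives

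$$g_Q(u)=4u_3^2\;\mathbb E\frac{\theta^2}{1-(1-2Q_3)^2\theta^2}.$$

For both models, the expectation is at least $1/2$. Expanding in powers of $\theta^2$ shows that the two expectations differ by at most $\beta4^{-k}$. Since $2\beta4^{-k}\le\eta$, the models are $\eta$-quasi isometric.

Take a star with $n=\lceil1/\beta\rceil$ leaves, whose labels are independent and uniform on $\{1,3\}$. The center has label $1$ or $2$ according to the product of their signs. Its own feature is uninformative. The Bayes error is $\frac12(1-\mu^n)$, where $\mu$ is the mean reliability and a blank counts as zero.

Under $\gamma$, we have $\mu\ge1-\beta$. Under $\gamma'^{(\delta)}$, the mean reliability is less than one and at least $\mu+\beta c_0/k-\delta=\mu+\delta$. Hence

$$R(\gamma)-R(\gamma'^{(\delta)})\ge\tfrac12n\delta(1-\beta)^{n-1}\ge\frac{\delta}{8\beta}=\frac{c_0}{16k}.$$

As $0<R(\gamma'^{(\delta)})\le1/2$, the claim follows. $\square$

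*Proof of Theorem 3.* Reveal all faces to the classifier that uses features. This can only decrease its error. Put $r=\rho/(22\omega)\ge2$. By Lemma 2, it suffices to show that $\mathbb E\|p\|_r$ does not decrease when the feature of one node $i$ is replaced by its label, revealed with probability $\rho$.

Condition on all other observations, so that $y_i$ lies in a known face $F$. Define $P^c$ as in Lemma 3, put $p=\sum_{c\in F}P^c$, and discard the zero coordinates of $p$. Let

$$B(v)=\|v\|_r-\|p\|_r^{1-r}\sum_ap_a^{r-1}v_a .$$

This function is nonnegative, convex and positively homogeneous, and $B(p)=0$. The feature increases the expected norm by $\int B(\sum_c\gamma_cP^c)$. The randomly revealed label increases it by $\rho\sum_cB(P^c)$.

Fix a feature value. The vector $(\gamma_c)_{c\in F}$ lies in the cube $[\gamma_-,\gamma_+]^F$, and a convex function on a cube is largest at a corner. At a corner, the argument of $B$ is

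$$\gamma_+P^++\gamma_-P^-=\frac{\gamma_++\gamma_-}2(p+sz),\qquad z=P^+-P^-,\quad s=\frac{\gamma_+-\gamma_-}{\gamma_++\gamma_-},$$

where $P^+$ and $P^-$ are the sums of $P^c$ over complementary subsets of $F$. Note that $|z_a|\le p_a$.

The function $\phi(s)=B(p+sz)$ is convex, with $\phi(0)=\phi'(0)=0$. Put $s_0=1/(8r)$. Since $(2r-1)\log\frac{1+s_0}{1-s_0}\le\frac12$, Lemma 1 gives $\phi''(s)=e^{\pm1/2}\phi''(0)$ on $[0,s_0]$. For $s\le s_0$, therefore,

$$\phi(s)\le e\,(s/s_0)^2\phi(s_0)\le8e\,rs^2\phi(1).$$

For $s_0\le s\le1$, the last bound follows from $\phi(s)\le s\phi(1)$. Finally, $\phi(1)=2B(P^+)\le2\sum_cB(P^c)$. Combining these estimates,

$$B\Big(\sum_c\gamma_cP^c\Big)\le8e\,r\,\frac{(\gamma_+-\gamma_-)^2}{\gamma_++\gamma_-}\sum_cB(P^c).$$

Integrate, and use $8e\,r\omega\le\rho$. $\square$

*Proof of Proposition 1.* If $A$ is empty, use one node with a uniform label. If $A$ contains every index, use a deterministic label. Assume that neither holds, and identify $C$ with $\mathbb Z_q$.

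Fix $i\in A$ and $j\notin A$, and choose $Q,u$ with $g^i_Q(u)>g^j_Q(u)$. Let a uniform sign $\sigma$ generate a label from $Q+t\sigma u$, and then a feature. Since $\gamma_u/\gamma_Q$ is bounded, the mutual information between sign and feature is $\frac12t^2g_Q(u)+O(t^4)$. Fix a small $t$ for which its two values satisfy $I_i>I_j$, and choose $I\in(I_j,I_i)$.

For each symbol of $\mathbb Z_q$, draw $\lceil e^{NI}\rceil$ independent uniform words in $\{\pm1\}^N$. To encode a symbol, choose one of its words uniformly and use it to generate the labels of $N$ leaves. We use two standard facts, both in expectation over the words and as $N\to\infty$.

- By Shannon's random coding theorem, a code of rate below the mutual information is decodable with error tending to zero.
- By the soft covering lemma (see Cuff, 2013), a uniform word from a code of rate above the mutual information gives an output law whose total variation distance from the law under independent uniform signs tends to zero.

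Thus, for any $\zeta'>0$, some fixed block has two properties. Under $\gamma^i$, every symbol is decodable with error at most $\zeta'$. Under $\gamma^j$, the feature law of every symbol is within $\zeta'$ of one common law.

Give the center a uniform label. Independently for each $i\in A$, split it into shares indexed by $j\notin A$, uniform subject to summing to the label. Encode share $(i,j)$ in its own block for the pair $(i,j)$.

Under $\gamma^i$ with $i\in A$, all shares of group $i$ are recovered with error at most $J\zeta'$. Under $\gamma^j$ with $j\notin A$, replace the blocks $(i,j)$, $i\in A$, by their common laws. This costs at most $J\zeta'$ in total variation. One share is now missing from each group, so the leaves are independent of the center's label. The error is thus at least $R_0(\gamma^j)-J\zeta'$. Take $\zeta'=\zeta/J$. $\square$

*Proof of Theorem 4.* Put $F_n(\Delta)=R_n(\mathcal N_{s_n\Delta})$. This function is monotone. Indeed, if an affine contraction with linear part $T$ maps one simplex onto another, applying it and adding Gaussian noise of covariance $I-TT^{\mathsf T}$ turns the first model into the second. Fix a countable dense set $\mathcal K_0\subset\mathcal K$.

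We claim that a monotone $\mathcal R$ is a profile whenever $F_n\to\mathcal R$ on $\mathcal K_0$. Let $\Delta$ and $\gamma_n$ be as in the definition of a profile. The ratios $D/w$ of the simplexes $\Delta_n$ are bounded for large $n$. Hence Corollary 1 applies with $\delta=\sqrt{\epsilon_n}$ and $t_n\to1$. Choose $\Delta^-,\Delta^+\in\mathcal K_0$ whose forms are strictly below and strictly above that of $\Delta$. For large $n$, we have $s_n\Delta^-\preceq t_n\Delta_n$ and $\Delta_n/t_n\preceq s_n\Delta^+$. Therefore

$$\mathcal R(\Delta^+)\le\liminf R_n(\gamma_n)\le\limsup R_n(\gamma_n)\le\mathcal R(\Delta^-).$$

Letting $\Delta^\pm\to\Delta$ proves the claim.

For (a), pass to a subsequence on which $F_n$ converges on $\mathcal K_0$, say to $F$. The function $\mathcal R(\Delta)=\sup\{F(\Delta'):\Delta'\in\mathcal K_0,\ \Delta\preceq\Delta'\}$ is monotone and extends $F$. The claim applies.

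For (b), enumerate $\mathcal K_0$ as $\Delta^1,\Delta^2,\dots$ and fix $J$. For $\tau\in[0,1]$, put

$$A_\tau=\{i\le J:\mathcal R(\Delta^i)<\tau(1-1/q)\}.$$

If $i\in A_\tau$ and $j\notin A_\tau$, monotonicity gives a direction $u$ with $\|u\|_{\Delta^i}>\|u\|_{\Delta^j}$. At the barycenter, the Fisher metric of $\mathcal N_{s\Delta}$ satisfies $g(u)/s^2\to\|u\|_\Delta^2$ as $s\to0$, by dominated convergence. For large $n$, Proposition 1 therefore applies to the models $\mathcal N_{s_n\Delta^i}$ and each of the finitely many sets $A_\tau$, with $\zeta=1/J$.

Draw $\tau$ uniformly, use the task for $A_\tau$, and record $A_\tau$ in $S$. Dummy leaves make the node sets equal. We have $\mathbb P(i\notin A_\tau)=\mathcal R(\Delta^i)/(1-1/q)$ and $R_0(\mathcal N_{s_n\Delta^i})\to1-1/q$, and no node task has error above $1-1/q$. Hence $|F_n(\Delta^i)-\mathcal R(\Delta^i)|\le2/J$ for all $i\le J$ and all large $n$. Let $J$ increase slowly with $n$, and apply the claim. $\square$

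## C Related works

**Comparison of feature models** Blackwell (1953) characterized exact domination by simulation. To simulate a weak symmetric binary feature from a Gaussian one, the Gaussian simplex must be larger by a factor of about $\sqrt{\pi/2}$, as a comparison of total variation distances shows. Simulation thus cannot give Corollary 1.

The closest earlier results concern the less noisy order. The condition $g\ge g'$ is its $\chi^2$ characterization (Makur & Polyanskiy, 2018), and it yields $R(\gamma)\le2R(\gamma')$ on every task. Under that condition alone, the factor two is optimal: compare a binary symmetric channel of small error $p$ with an erasure channel of erasure probability $4p(1-p)$. Theorems 1 and 2 give conditions under which the errors themselves asymptotically agree. Less noisy domination by revealed labels, at a rate set by the Hellinger diameter, is due to Polyanskiy & Wu (2017) and Ordentlich & Polyanskiy (2022). Theorem 3 is a counterpart for the error probability whose factor tends to one.

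**Universality** Replacing observations one at a time is Lindeberg's method. Korada & Montanari (2011) and Krzakala et al. (2016) prove universality of normalized mutual information. Kunisky (2024) proves universality for low coordinate degree tests. The invariance principle of Mossel et al. (2010) concerns functions with small influences. Theorem 1 concerns the optimal classifier and assumes nothing about its degree or influences.

**Borrowed tools** The expected $\ell_r$ norm of the posterior underlies the conditional entropy of Arimoto (1977). The choice of dropout level in Theorem 2 resembles the pinning argument of Montanari (2008). Moment matching through Bernstein's theorem follows Lepski et al. (1999). Proposition 1 combines the wiretap codes of Csiszár & Körner (1978) with the secret sharing scheme of Benaloh & Leichter (1988).

## D Limitations

We assume that node features are independent of one another and of the graph, given the labels. This excludes graphs built from the features. The Bayes classifier knows the model, and we do not show that it can be trained or computed efficiently. The lower bound of Theorem 3 requires a bound on $L(\rho)$ for the graph at hand, and we have not evaluated it on benchmarks. The graphs in Theorem 4(b) use coded neighborhoods and a designated test node, so natural graph families may obey further constraints. Finally, we do not know whether the dependence on $\delta$ in Theorem 1 is optimal.
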